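# An Axiomatic Characterization of Learnable Global Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with global costs, a learner splits each job among several machines and pays a function of the resulting load vector. Even-Dar, Kleinberg, Mannor, and Mansour (2009) gave a sufficient condition for vanishing regret and left open which costs admit it. We answer this question for increasing costs by treating the cost as a *malfare function* in the sense of Cousins (2021) and deriving its axioms from learnability.

A continuous increasing cost is learnable under every bound on the losses if and only if it is *scale independent* and *quasiconvex*, that is, an increasing transform of a monotone norm. Necessity holds even for randomized learners that know the horizon and see each loss before acting. Under a single loss bound, the same characterization holds for analytic costs, and every learnable cost agrees with such a transform on all optimal loads. The learnable separable costs are thus exactly the power means with $p\ge1$, while convex costs as simple as the softmax are unlearnable. Maximizing *welfare* requires a further axiom, and for two groups we show that this axiom is exactly *gross substitutability*.

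## 1 Introduction

A system that repeatedly distributes work is often judged by how the accumulated burden falls on its members. Even-Dar et al. (2009) model this as a game. In each round, a learner divides one job among $g$ machines and then learns how slow each machine was. At the end, the learner pays a *global cost* of the average loads and is compared with the best fixed division in hindsight.

They show that regret vanishes when the cost is convex and the hindsight benchmark is concave, as happens for the makespan and the $\ell_p$ norms. They also show that it does not vanish for concave costs such as $\ell_p$ with $0<p<1$. Characterizing the learnable costs was left open. In particular, these results say nothing about the softmax $\ln\sum_i e^{y_i}$ or the congestion cost $\sum_i(y_i+y_i^2)$.

Cousins (2021) studies a closely related object. A *malfare function* aggregates the losses of several groups, and a short list of axioms forces it to be a power mean with $p\ge1$. Two of the axioms are value judgments: comparisons should not depend on the unit of loss, and equalizing losses should not hurt. The first allows malfare to be measured in the same units as loss, and the second makes it convex. Cousins then derives statistical learnability from the axioms, and warns that results on malfare need not transfer to welfare.

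We show that in the online game the derivation can be reversed. An adversary can turn any violation of scale independence or of quasiconvexity into nonvanishing regret. These axioms therefore *characterize* the learnable costs. The warning about welfare applies as well, since the mirrored axioms are necessary but no longer sufficient.

### 1.1 Related Work

Later work on global costs mainly concerns algorithms and rates for norms. Rakhlin et al. (2011) show that the benchmark of a norm is concave, Liu et al. (2020) give algorithms for monotone norms, and Kwon (2021) treats arbitrary norms. Even-Dar et al. (2010) consider stochastic losses. For more general objectives, Mannor et al. (2014) and Bernstein and Shimkin (2015) compete with relaxed benchmarks, and Sinha et al. (2023) obtain approximate regret bounds for $\alpha$-fair welfare. We know of no earlier necessary condition for general increasing costs.

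Our positive results use the approachability theorem of Blackwell (1956) in the same way as these works, and we claim no novelty for the learnability of norms. Our contribution is the converse, whose proof borrows several tools. Two-phase adversaries appear in earlier impossibility results (e.g., Mannor et al., 2009). The passage from scale-free optima to homothetic level sets is classical in consumer theory, and the passage from separability to power means goes back to Burk (1936). The adversary of Lemma 4.5 runs Blackwell's steering argument against the learner.

### 1.2 Contributions

1. Theorem 4.1 characterizes the increasing costs that are learnable under every loss bound. Up to relabeling cost values, the sufficient condition of Even-Dar et al. is also necessary.
2. Theorem 4.6 and Corollary 4.7 treat a single loss bound, such as the customary range $[0,1]$.
3. Corollary 4.8 recovers the fair malfare functions of Cousins, with learnability in place of the scale and transfer axioms.
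4. Section 5 gives necessary conditions for learning welfare, which are also sufficient for two groups and for separable welfare.

The more routine or repetitive proofs appear in the appendix.

## 2 Aggregating Load across Machines

Fix $g\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^g$, and let $P=(0,\infty)^g$. Products, quotients, and powers of vectors are taken coordinatewise. For $w\in\Delta$, the *power mean* is $\mathrm M_p(x;w)=(\sum_iw_ix_i^p)^{1/p}$, with the usual limits at $p\in\{0,\pm\infty\}$.

### 2.1 The Allocation Game

In round $t$, the learner picks an *allocation* $\alpha_t\in\Delta$ and the environment picks a *loss vector* $\ell_t\in[0,B]^g$. For continuous $C:[0,\infty)^g\to\mathbb R$, the *benchmark* and the *regret* are

$$C^*(L)=\min_{\alpha\in\Delta}C(\alpha L),\qquad \mathrm{Reg}_T=C\Big(\frac1T\sum_{t=1}^T\alpha_t\ell_t\Big)-C^*\Big(\frac1T\sum_{t=1}^T\ell_t\Big).$$

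The benchmark is continuous. We call a minimizer $\alpha$, and its load $\alpha L$, *optimal for $L$*. For $L\in P$, the feasible loads $\alpha L$ are exactly the $y\ge0$ with $\langle y,1/L\rangle=1$.

**Definition 2.1 (Learnability).**

1. $C$ is *$B$-learnable* if a deterministic learner, which does not know $T$ and picks $\alpha_t$ before seeing $\ell_t$, achieves $\sup_{\ell_{1:T}}(\mathrm{Reg}_T)_+\to0$.
2. $C$ is *weakly $B$-learnable* if randomized learners, which know $T$ and see $\ell_t$ before picking $\alpha_t$, achieve $\sup_{\ell_{1:T}}\mathbb E(\mathrm{Reg}_T)_+\to0$ over sequences fixed in advance.

We omit $B$ when the property holds for every $B>0$.

### 2.2 Axioms for Global Costs

**Definition 2.2 (Cost Axioms).**

1. *Continuity:* $C$ is continuous.
2. *Monotonicity:* $C$ is nondecreasing in each coordinate, and $C(ty)<C(y)$ for $y\ne0$ and $0\le t<1$.
3. *Scale Independence:* $C(y)\le C(y')$ implies $C(ty)\le C(ty')$ for all $t>0$.
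4. *Quasiconvexity:* the sublevel sets of $C$ are convex.
5. *Separability:* on $P$, $C$ is a strictly increasing function of $\sum_if_i(y_i)$, where each $f_i$ is continuous and strictly increasing.

A *cost* is a function satisfying axioms 1 and 2. Axiom 3 is the independence of common scale used by Cousins (2021, Section 2.1), and axiom 4 takes the place of the transfer principle. We do not assume symmetry.

A *transform* is a continuous, strictly increasing real function. A norm is *monotone* if $|y|\le|y'|$ implies $\|y\|\le\|y'\|$. Its *support function* is $h(z)=\max\{\langle z,y\rangle:y\ge0,\ \|y\|\le1\}$, and we write $W$ for its benchmark.

**Lemma 2.3 (Properties of Monotone Norms).**

1. $W(L)=1/h(1/L)$ for $L\in P$.
2. If $L,L'\in P$ and $\beta$ is optimal for $L$ under the norm, then
$$W(L')/W(L)\le \mathrm M_{-1}(L'/L;\beta)\le \mathrm M_1(L'/L;\beta).$$
In particular, $W$ is concave.
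3. A cost satisfies axioms 3 and 4 if and only if it is a transform of a monotone norm.

*Proof.* Item 1 follows from homogeneity and the description of the feasible loads.

For item 2, the vector $\beta L/W(L)$ has norm one, so $h(1/L')\ge\langle\beta,L/L'\rangle/W(L)$. This is the first inequality, and the second is the power-mean inequality. Thus $W$ has a linear majorant touching it at each $L\in P$, so it is concave.

For item 3, assume axioms 3 and 4 and put $c=C^*(\mathbf 1)>C(0)$. The set $\{C\le c\}$ is closed, convex, and downward closed, and it contains all small loads. By axiom 2, it lies in $\{\sum_iy_i\le1\}$. It is therefore the nonnegative part of the unit ball of a monotone norm. By continuity, $C=c$ on the unit sphere. Axiom 3 makes $C$ constant on every sphere, and axiom 2 makes the constant strictly increasing in the radius. The converse is immediate. ∎

## 3 Learners and Phase Policies

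Our adversaries hold the loss vector constant over long phases. Against them, vanishing regret becomes an exact inequality. In this section, $C$ is any continuous function.

**Definition 3.1 (Phase Policies).** A *schedule* is a finite sequence $H=((s_1,\ell_1),\dots,(s_m,\ell_m))$ with $s_k>0$, $\sum_ks_k\le1$, and $\ell_k\in[0,B]^g$. Let $H_k$ be its prefix of length $k$. A *$B$-policy* is a map $a$ from schedules to $\Delta$ such that every schedule satisfies

$$C\Big(\sum_ks_k\,a(H_k)\,\ell_k\Big)\le C^*\Big(\sum_ks_k\ell_k\Big).\tag{1}$$

**Lemma 3.2 (Learners Yield Policies).** If $C$ is weakly $B$-learnable, then it has a $B$-policy.

*Proof.* At horizon $T$, realize $H$ by playing each $\ell_k$ for $\lfloor s_kT\rfloor$ rounds, in order, and then playing zero losses. Fix the learner's random seed, and let $a_T(H)$ be its average allocation during the last phase of $H$ (arbitrary if that phase is empty).

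The learner cannot see future rounds, so its average allocation during phase $k$ is $a_T(H_k)$. The realized average load and loss thus differ from the sums in (1) by at most $mB/T$ in each coordinate.

Now fix finitely many schedules and $\eta>0$. For large $T$, Markov's inequality and a union bound give a seed with regret at most $\eta/2$ on all of them. By uniform continuity, $a_T$ then satisfies (1) up to $\eta$ on each. The sets of maps satisfying (1) up to $\eta$ on $H$ are closed in the compact product of copies of $\Delta$, and they have the finite intersection property. Any point common to all of them is a $B$-policy. ∎

**Lemma 3.3 (Mixtures Yield Learners).** Suppose $\Gamma\subseteq[0,B]^{2g}$ contains, for each $L\in(0,B)^g$, a pair $(\beta L,L)$ with $\beta\in\Delta$. If $C(y)\le C^*(L)$ for all $(y,L)\in\operatorname{conv}\Gamma$, then $C$ is $B$-learnable.

*Proof.* We use Blackwell's (1956) theorem in the following form. Let $r$ be a bi-affine vector payoff on compact convex action sets, and let $S$ be a compact convex set such that every $\ell$ admits an $\alpha$ with $r(\alpha,\ell)\in S$. Then a deterministic strategy that does not know $T$ keeps the average payoff within $O(1/\sqrt T)$ of $S$, uniformly over sequences.

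Take $r(\alpha,\ell)=(\alpha\ell,\ell)$, and let $S$ be the closure of $\operatorname{conv}\Gamma$. The hypothesis holds for all $\ell\in[0,B]^g$ by compactness. The function $C(y)-C^*(L)$ is nonpositive on $S$ and uniformly continuous on $[0,B]^{2g}$, so regret vanishes. ∎

## 4 Characterizing Learnable Malfare

**Theorem 4.1 (Characterization of Learnable Costs).** For any cost $C$, the following are equivalent.

1. $C$ is learnable.
2. $C$ is weakly learnable.
3. $C$ is scale independent and quasiconvex.
4. $C$ is a transform of a monotone norm.
5. Some transform of $C$ is convex and has a concave benchmark.

The substance is $2\Rightarrow4$. One adversary shows that the sublevel sets of $C$ have proportional support functions. A second shows that they fill their convex hulls.

### 4.1 Learnability Forces Scale Independence

Fix a cost $C$, and define

$$\varphi(w)=C^*(w\mathbf 1),\qquad I_B=(C(0),\varphi(B)),\qquad K_c=\{y\ge0:C(y)\le c\},\qquad h_c(z)=\sup_{y\in K_c}\langle z,y\rangle .$$

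By axiom 2, $C^*$ is nondecreasing, and strictly increasing along rays of $P$. In particular, $\varphi$ is a transform.

**Lemma 4.2 (Level Sets and Optimal Loads).**

1. If $L\in P$ and $C(y)\le C^*(L)$, then $\langle y,1/L\rangle\le1$.
2. If $L\in(0,B)^g$, then $c=C^*(L)$ lies in $I_B$ and $h_c(1/L)=1$.
3. If $c\in I_B$ and $z\in P$, then $L=h_c(z)/z$ satisfies $C^*(L)=c$. Its optimal loads are exactly the maximizers of $\langle z,\cdot\rangle$ on $K_c$. In particular, $h_c(\mathbf 1)=\varphi^{-1}(c)$.

*Proof.* If $\langle y,1/L\rangle>1$, then scaling $y$ down gives a feasible load of cost below $C^*(L)$. This proves item 1. Item 2 follows, because an optimal load attains equality.

For item 3, the set $K_c$ is compact by item 1, and it contains all small loads, so $0<h_c(z)<\infty$. A maximizer is feasible for $L$, so $C^*(L)\le c$. If the inequality were strict, an optimal load could be scaled up within $K_c$, contradicting the definition of $h_c(z)$. The optimal loads are therefore the feasible points of $K_c$, which are the maximizers. ∎

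If the optimal allocation depends on scale, the learner must change its allocation over time even when losses are constant. The adversary can then correlate the losses with that change.

**Lemma 4.3 (Optimal Allocations Are Scale Free).** Suppose $C$ has a $B$-policy, $L\in(0,B)^g$, and $0<s<1$. If $L$ and $sL$ have unique optimal allocations $\beta$ and $\beta'$, then $\beta=\beta'$.

*Proof.* Put $e=\beta-\beta'$. For small $\varepsilon>0$, consider the schedule

$$(s,\,L),\qquad(1-s,\;L(\mathbf 1+\varepsilon e)).$$

By (1) for the first phase alone, the first allocation is $\beta'$. Call the second allocation $\alpha$, and put $\bar\alpha=s\beta'+(1-s)\alpha$ and $\tau=(1-s)\varepsilon$. The total load is $L(\bar\alpha+\tau e\alpha)$, and the total loss is $L(\mathbf 1+\tau e)$.

By (1) and continuity, every limit point of $\bar\alpha$ as $\varepsilon\to0$ is optimal for $L$. Hence $\bar\alpha\to\beta$. Lemma 4.2(1) gives

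$$0\ \ge\ \sum_i\frac{\bar\alpha_i+\tau e_i\alpha_i}{1+\tau e_i}-\sum_i\bar\alpha_i\ =\ \tau\sum_i\frac{e_i(\alpha_i-\bar\alpha_i)}{1+\tau e_i}.$$

Now $\alpha-\bar\alpha=\frac s{1-s}(\bar\alpha-\beta')\to\frac s{1-s}e$. Dividing by $\tau$ and taking the limit yields $\|e\|_2^2\le0$. ∎

Define the open convex cones

$$Z_c=\{z\in P:h_c(z)<B\min_iz_i\},\qquad c\in I_B .$$

These consist of the $z$ for which $h_c(z)/z\in(0,B)^g$. Each contains $\mathbf 1$, and they grow as $c$ decreases. The compact sets $K_c$ shrink to $\{0\}$ as $c\downarrow C(0)$, so the cones exhaust $P$.

**Lemma 4.4 (The Underlying Norm).** Suppose $C$ has a $B$-policy. Then $h(z)=\lim_{c\downarrow C(0)}h_c(z)/h_c(\mathbf 1)$ exists on $P$ and is the support function of a monotone norm. Moreover,

$$h_c(z)=\varphi^{-1}(c)\,h(z)\qquad\text{for all }c\in I_B,\ z\in Z_c,\tag{2}$$

and $C^*=\varphi\circ W$ on $[0,B]^g$.

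*Proof.* Take $c<c'$ in $I_B$. The convex functions $h_c$ and $h_{c'}$ are both differentiable at almost every $z\in Z_{c'}$. At such a $z$, each has its gradient as the unique maximizer. By Lemma 4.2(3), the proportional loss vectors $h_c(z)/z$ and $h_{c'}(z)/z$ then have the unique optimal allocations

$$z\,\nabla\ln h_c(z)\qquad\text{and}\qquad z\,\nabla\ln h_{c'}(z).$$

These agree by Lemma 4.3. The locally Lipschitz function $\ln h_c-\ln h_{c'}$ thus has zero gradient almost everywhere on the convex set $Z_{c'}$, so it is constant there. Comparing values at $z$ and $\mathbf 1$ shows that $h_c(z)/h_c(\mathbf 1)$ is the same for all $c$ with $z\in Z_c$. This proves that $h$ exists and satisfies (2).

Any finitely many points of $P$ lie in a common $Z_c$. Hence $h$ is sublinear and nondecreasing, with $h(\mathbf 1)=1$. It is therefore Lipschitz and extends to the closed orthant.

To see that the extension is definite, fix $c\in I_B$ and a coordinate vector $\mathbf e_i$. We have $h_c(\mathbf 1)<B$, and $h_c(\mathbf 1+t\mathbf e_i)\to\infty$ as $t\to\infty$. So some $t>0$ satisfies $h_c(\mathbf 1)<h_c(\mathbf 1+t\mathbf e_i)<B$. That point lies in $Z_c$, whence

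$$t\,h(\mathbf e_i)\ge h(\mathbf 1+t\mathbf e_i)-h(\mathbf 1)>0 .$$

Thus $z\mapsto h(|z|)$ is a monotone norm, and its dual is the required norm.

Finally, let $L\in(0,B)^g$ and $c=C^*(L)$. Then $h_c(1/L)=1$, so $1/L\in Z_c$, and (2) gives $W(L)=\varphi^{-1}(c)$. Continuity extends this identity to the closed cube. ∎

### 4.2 Learnability Forces Quasiconvexity

Support functions cannot detect a dent in a level set. We exclude dents by steering the learner into them. The adversary uses perturbations that are all tiny, but each is much larger than its predecessors. The learner therefore cannot use earlier savings to ignore the current one.

**Lemma 4.5 (Steering).** Suppose $C$ has a $B$-policy and $L\in(0,B)^g$. If $\beta$ is optimal for $L$ under the norm of Lemma 4.4, then it is optimal for $L$ under $C$.

*Proof.* Fix $m$, take $\varepsilon>0$ small, and put $\varepsilon_k=\varepsilon^{m+1-k}$. We build a schedule of $m$ phases, each of length $1/m$. Writing $a_j$ for the policy's allocation in phase $j$, define recursively

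$$D_k=\sum_{j\le k}(a_j-\beta),\qquad x_k=\mathbf 1+\varepsilon_kD_{k-1},\qquad \ell_k=Lx_k .$$

Let $y_k=\frac1m\sum_{j\le k}a_j\ell_j$, $L_k=\frac1m\sum_{j\le k}\ell_j$, and $c_k=C^*(L_k)$.

Choose $\eta\in(0,1)$ with $(1+\eta)L\in(0,B)^g$, and put $c'=C^*((1+\eta)L)$. Then $1/L\in Z_{c'}$ by Lemma 4.2(2). For small $\varepsilon$, every $x_k$ lies in $[1-\eta,1+\eta]^g$. The schedule is then valid and $c_k\le c'$, so $1/L\in Z_{c_k}$.

By (1), we have $y_k\in K_{c_k}$. Lemmas 4.4 and 2.3 now give

$$\langle y_k,1/L\rangle\le h_{c_k}(1/L)=\frac{W(L_k)}{W(L)}\le \mathrm M_1(L_k/L;\beta).$$

The outer inequality says $\sum_{j\le k}\langle a_j-\beta,x_j\rangle\le0$. Since $\langle a_j-\beta,\mathbf 1\rangle=0$, this is

$$\sum_{j\le k}\varepsilon_j\langle a_j-\beta,D_{j-1}\rangle\le0.\tag{3}$$

Dividing by $\varepsilon_k$ gives $\langle a_k-\beta,D_{k-1}\rangle\le O_m(\varepsilon)$. As $\|a_k-\beta\|_2^2\le2$, it follows that

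$$\|D_k\|_2^2\le\|D_{k-1}\|_2^2+2+O_m(\varepsilon).$$

The average allocation $\beta+D_m/m$ is thus within squared distance $2/m+O_m(\varepsilon)$ of $\beta$. By (1), its limit points as $\varepsilon\to0$ are optimal for $L$ under $C$. The set of such optima is closed, and it comes within $\sqrt{2/m}$ of $\beta$ for every $m$. Hence it contains $\beta$. ∎

*Proof of Theorem 4.1.* The implication $1\Rightarrow2$ is trivial, and Lemma 2.3 gives $3\Leftrightarrow4\Rightarrow5$.

For $5\Rightarrow1$, let $\Gamma$ consist of the pairs $(\beta L,L)$ with $L\in(0,B)^g$ and $\beta$ optimal for $L$. Jensen's inequality, applied to the transformed cost and to its benchmark, verifies the hypothesis of Lemma 3.3.

It remains to prove $2\Rightarrow4$. By Lemma 3.2, $C$ has a $B$-policy for every $B$, and we use nothing else. The norm of Lemma 4.4 does not depend on $B$. Fix $w>0$, and put $c=\varphi(w)$. Each $z\in P$ lies in $Z_c$ once $B$ is large, so (2) gives $h_c=wh$ on all of $P$. Consequently,

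$$C(y)\le\varphi(w)\ \Longrightarrow\ \|y\|\le w.$$

Conversely, suppose $y\ge0$ and $\|y\|<w$. Let $y'$ maximize $\sum_i\ln(y'_i-y_i)$ subject to $\|y'\|\le w$. By first-order optimality, $y'$ also maximizes $\langle z,\cdot\rangle$ on this ball, where $z=1/(y'-y)\in P$. So $y'$ is a norm-optimal load for $L=wh(z)/z$, and $W(L)=w$. Lemmas 4.5 and 4.4, with $B$ large, give

$$C(y)\le C(y')=C^*(L)=\varphi(w).$$

By continuity, $C(y)\le\varphi(w)$ holds exactly when $\|y\|\le w$. Since $w>0$ was arbitrary, $C=\varphi(\|\cdot\|)$. ∎

### 4.3 A Single Loss Bound

One value of $B$ cannot determine an arbitrary cost everywhere, since loads with $\sum_iy_i>B$ never occur. It does determine the benchmark and the cost of the optimal loads. For a monotone norm, let $E_B$ be the set of loads that are optimal for some $L\in(0,B)^g$.

**Theorem 4.6 (Learnability under One Bound).** If a cost $C$ is weakly $B$-learnable, then some monotone norm and transform $\varphi$ satisfy

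1. $C^*=\varphi\circ W$ on $[0,B]^g$; and
2. $C=\varphi(\|\cdot\|)$ on $E_B$.

Moreover, $C$ and the norm have the same optimal loads for each $L\in(0,B)^g$. Conversely, if item 1 holds and item 2 holds on $\operatorname{conv}E_B$, then $C$ is $B$-learnable.

*Proof.* Items 1 and 2 follow from Lemmas 3.2, 4.4, and 4.5. The last of these also shows that norm-optimal loads are optimal under $C$.

Now let $y$ be optimal for $L$ under $C$, and put $c=C^*(L)$. Then $y$ is a subgradient of $h_c$ at $1/L$. By (2), $h_c=W(L)h$ near that point, so $y/W(L)$ is a subgradient of $h$. Hence $\|y\|\le W(L)$, and $y$ is norm-optimal.

For the converse, let $\Gamma$ consist of the norm-optimal pairs. If $(y,L)\in\operatorname{conv}\Gamma$, then $y\in\operatorname{conv}E_B$, and $\|y\|\le W(L)$ by concavity of $W$. Lemma 3.3 applies. ∎

The two conditions coincide whenever $E_B$ is convex. This holds for the $\ell_p$ norms with $1<p<\infty$, where $E_B=\{y\in P:By_i^{p-1}>\|y\|_p^p\text{ for all }i\}$. For many costs, one bound already forces the full conclusion.

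**Corollary 4.7 (One Bound Suffices).** Suppose a cost $C$ is scale independent, or is real-analytic on $P$. Then, for any fixed $B$, $C$ is $B$-learnable (equivalently, weakly $B$-learnable) if and only if it is a transform of a monotone norm.

**Corollary 4.8 (Fair Malfare from Learnability).** A separable cost is learnable if and only if it is a transform of $\mathrm M_p(\cdot;w)$ for some $p\in[1,\infty)$ and positive weights $w$.

Both corollaries are proved in Appendix A.1. The first contains the known impossibility result for $\ell_p$ with $0<p<1$.

**Example 4.9 (Unlearnable Convex Costs).** The costs $\ln\sum_ie^{y_i}$ and $\sum_i(y_i+y_i^2)$ are symmetric, convex, analytic, and separable. By Lemma A.1, neither is scale independent. So neither admits vanishing regret, for any $g\ge2$ and any $B>0$. In particular, replacing the makespan by its softmax destroys learnability.

## 5 A Comparison with Welfare Maximization

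Now suppose that the $\ell_t$ are gains and the coordinates are groups. A *welfare function* is a continuous nondecreasing $U$ such that $U(y')>U(y)$ whenever $y'$ exceeds $y$ in every coordinate. It is (weakly) learnable if $-U$ is, and we write $U^*(L)=\max_{\alpha\in\Delta}U(\alpha L)$. The counterpart of a norm is a *concave gauge*: a continuous, concave, nondecreasing, positively homogeneous $V$ with $V(\mathbf 1)>0$.

The symmetry with costs breaks in Lemma 2.3(2). For welfare, the first inequality there reverses, but $\mathrm M_{-1}\le\mathrm M_1$ does not. The two no longer chain, and a third axiom appears.

**Theorem 5.1 (Learnable Welfare).** Every weakly learnable welfare function $U$ satisfies the following.

1. $U$ is a transform of a concave gauge.
2. If $L,L'\in P$, $\beta$ is optimal for $L$, and $\beta'$ is the unique optimum for $L'$, then $\langle\beta'-\beta,\,L'/L\rangle\ge0$.

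For $g=2$, these conditions imply that $U$ is learnable.

For $g=2$, condition 2 says that the optimal share of group 1 is nondecreasing in $L_1/L_2$. Reading $1/L_i$ as a price and $\alpha_i$ as a budget share, this is the *gross substitutes* property.

**Corollary 5.2 (Separable Welfare).** For every $g\ge2$, a separable welfare function is learnable if and only if it is a transform of $\mathrm M_p(\cdot;w)$ for some $p\in[0,1]$ and positive weights $w$.

Both results are proved in Appendix A.2.

## 6 Conclusion

An increasing cost is learnable exactly when, after relabeling its values, it is a monotone norm. The scale and equity axioms that Cousins adopts on normative grounds are thus forced on anyone who wants vanishing regret in this game.

### 6.1 Malfare versus Welfare

Every fair power-mean malfare function is learnable, up to and including the egalitarian one. Learnable power-mean welfare stops at the Nash welfare, $p=0$. This reverses the statistical picture in Cousins (2021, Section 4.1), where the range $p\in[0,1)$ is singled out as hard to estimate.

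### 6.2 Remaining Questions

Three cases lie outside our characterizations.

1. For a single $B$ and a cost that is neither analytic nor scale independent, Theorem 4.6 leaves a gap when $E_B$ is not convex.
2. For nonseparable welfare with $g\ge3$, we do not know whether the conditions of Theorem 5.1 are sufficient.
3. We do not treat objectives that violate our monotonicity assumptions.

## A Deferred Proofs

### A.1 Malfare

We first record the classical step from separability to power means (Burk, 1936; see also Cousins, 2021, Section 2.3).

**Lemma A.1 (Separability and Scale).** If a function on $P$ is separable and scale independent, then the $f_i$ are all affine in $y^p$ for a common $p\ne0$, or all affine in $\ln y$. The function is thus a strictly increasing function of a power mean with positive weights.

*Proof.* Normalize so that $f_i(1)=0$. For each $t>0$, scale independence makes $\sum_if_i(ty_i)$ an increasing function of $\sum_if_i(y_i)$. In the variables $f_i(y_i)$, this is Pexider's equation on an open box, whose continuous solutions are affine with a common slope (Aczél, 1966). So

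$$f_i(ty)=A(t)f_i(y)+f_i(t).$$

If $A\equiv1$, each $f_i$ is a multiple of $\ln$. Otherwise, exchanging $t$ and $y$ shows that each $f_i$ is a nonzero multiple of $A-1$. Substituting back gives $A(ty)=A(t)A(y)$, so $A(t)=t^p$. ∎

*Proof of Corollary 4.8.* Combine Theorem 4.1 with Lemma A.1. A power mean with positive weights is quasiconvex exactly when $p\ge1$. ∎

*Proof of Corollary 4.7.* Sufficiency follows from Theorem 4.1, so suppose $C$ has a $B$-policy.

If $C$ is scale independent, inequality (1) is preserved when all losses are rescaled. Then $C$ has a policy for every bound, and the proof of $2\Rightarrow4$ applies. It remains to show that an analytic $C$ is scale independent.

Take the norm of Lemma 4.4. For $\beta\in\Delta\cap P$, let $u(\beta)\in P$ maximize $\sum_i\beta_i\ln y_i$ over the unit ball. The maximizer is unique, has norm one, and is continuous in $\beta$. First-order optimality gives $h(\beta/u(\beta))=1$, so $\beta$ is norm-optimal for every positive multiple of $u(\beta)/\beta$.

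Whenever $tu(\beta)/\beta\in(0,B)^g$, Lemma 4.5 makes $\beta$ optimal for this loss vector under $C$ as well. The Lagrange condition then shows that

$$\nabla C(tu(\beta))\ \text{ is a multiple of }\ \beta/u(\beta).\tag{4}$$

Since $C$ strictly increases along rays, this gradient is nonzero for some arbitrarily small $t$. Hence $u(\beta)$ determines $\beta$. The map $(\beta,t)\mapsto tu(\beta)$ on these pairs is thus a continuous injection, and its image $O$ is open by invariance of domain.

By (4), $\nabla C(\tau y)$ and $\nabla C(y)$ are linearly dependent for $y\in O$ and $\tau\in(0,1)$. Their $2\times2$ minors are analytic in $(y,\tau)$, so the same holds for all $y\in P$ and $\tau>0$.

By Sard's theorem, choose a regular value $c\in I_B$ of $C$ on $P$. Every ray of the orthant meets $\{C=c\}$ exactly once, at a point that depends continuously on the ray. So $\{C=c\}\cap P$ is a connected smooth hypersurface, dense in $\{C=c\}$. The gradient of $y\mapsto C(\tau y)$ is normal to it, so this function is constant on it.

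Thus $C$ is constant on every dilate of $\{C=c\}$, with a value that strictly increases in the dilation factor. Hence $C$ is scale independent. ∎

### A.2 Welfare

*Proof of Theorem 5.1, item 1.* Lemma 3.2 gives policies for $-U$ under every bound. We follow Section 4, giving each change.

*Level sets.* Put $\varphi(w)=U^*(w\mathbf 1)$, which is a transform. For $w>0$ and $z\in P$, let

$$K_w=\{y\ge0:U(y)\ge\varphi(w)\},\qquad h_w(z)=\min_{y\in K_w}\langle z,y\rangle .$$

The minimum is attained and positive, and $h_w$ is concave. If $L\in P$ and $U(y)\ge U^*(L)$, then $\langle y,1/L\rangle\ge1$. Otherwise, adding a positive multiple of $\mathbf 1$ to $y$ would give a feasible load of greater welfare.

As in Lemma 4.2(3), now scaling an optimal load down, $L=h_w(z)/z$ has $U^*(L)=\varphi(w)$. Its optimal loads are the minimizers defining $h_w(z)$. In particular, $h_w(\mathbf 1)=w$.

*Scale.* The proof of Lemma 4.3 applies with its inequality reversed and $e=\beta'-\beta$. The gradient argument of Lemma 4.4 then applies on all of $P$, and gives $h_w=wh$, where $h=h_1$. Define

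$$V(y)=\inf_{z\in P}\frac{\langle z,y\rangle}{h(z)}.$$

This function is concave and upper semicontinuous on the orthant, hence continuous (Rockafellar, 1970, Theorem 10.2). It is homogeneous and nondecreasing, and $V\ge w$ on $K_w$. So $V$ is a concave gauge, and

$$h(z)=\min\{\langle z,y\rangle:V(y)\ge1\},\qquad V^*(L)=1/h(1/L),\qquad U^*=\varphi\circ V^* .$$

Let $L,\bar L\in P$, let $\beta$ be optimal for $L$ under $V$, and suppose $U(y)\ge U^*(\bar L)$. Then $V(y)\ge V^*(\bar L)$, so

$$\langle y,1/L\rangle\ge\frac{V^*(\bar L)}{V^*(L)}\ge\mathrm M_{-1}(\bar L/L;\beta).\tag{5}$$

The second inequality comes from testing the minimum $h(1/\bar L)$ at $\beta L/V^*(L)$.

*Steering.* Run the construction of Lemma 4.5 with $x_k=\mathbf 1-\varepsilon_kD_{k-1}$. Since $L_k/L=\frac km(\mathbf 1+O_m(\varepsilon_k))$, its harmonic and arithmetic means differ by $O_m(\varepsilon_k^2)$. So (5) yields (3) with right side $O_m(\varepsilon_k^2)$. This still gives $\langle a_k-\beta,D_{k-1}\rangle\le O_m(\varepsilon)$, and the rest of that proof is unchanged. Every allocation that is optimal under $V$ is therefore optimal under $U$.

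*Conclusion.* Let $y\in P$ with $V(y)>w$. Choose $y'\ge0$ to maximize $\sum_i\ln(y_i-y_i')$ subject to $V(y')\ge w$. It minimizes $\langle z,\cdot\rangle$ on $\{V\ge w\}$ for $z=1/(y-y')$. So it is optimal for $wh(z)/z$ under $V$, and hence under $U$. This gives $U(y)\ge U(y')=\varphi(w)$.

Taking closures shows that $K_w=\{V\ge w\}$ for all $w>0$. Therefore $U=\varphi\circ V$. ∎

*Proof of Theorem 5.1, item 2.* Put $x=L'/L$, and use the schedule $(s,L'),(1-s,L)$. By item 1, optimal allocations do not depend on scale, so the first allocation is $\beta'$. Then (5) reads

$$s\langle\beta',x\rangle+1-s\ \ge\ \mathrm M_{-1}\big(sx+(1-s)\mathbf 1;\beta\big)=s\langle\beta,x\rangle+1-s-O(s^2).$$

Divide by $s$ and let $s\to0$. ∎

*Proof of sufficiency for $g=2$.* The hypothesis of Lemma 3.3 is unchanged by transforms, so we verify it for the gauge $V$. Let $h(z)=\min\{\langle z,y\rangle:V(y)\ge1\}$ and

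$$v(\rho)=V^*(\rho,1)=1/h(1/\rho,1).$$

Since $h$ is concave, $v$ is locally Lipschitz and differentiable off a countable set. Where it is differentiable, the optimum is unique and gives group 1 the share $b(\rho)=\rho v'(\rho)/v(\rho)$. Condition 2 makes $b$ nondecreasing. Extend $b$ by right limits. By continuity, $\beta(L)=(b(L_1/L_2),\,1-b(L_1/L_2))$ is optimal for every $L\in P$.

Fix $\rho_0>0$, put $z=(1/\rho_0,1)$, and define the convex function

$$\chi(\rho)=1+\frac1{\rho_0}\int_{\rho_0}^\rho b(r)\,dr .$$

For $L=(\rho,1)$, we claim that

$$\langle z,\beta(L)L\rangle=1+b(\rho)\Big(\frac\rho{\rho_0}-1\Big)\ \ge\ \chi(\rho)\ \ge\ \frac{v(\rho)}{v(\rho_0)}.$$

The first inequality holds because $b$ is nondecreasing. For the second, both sides equal one at $\rho_0$, and their derivatives are $b(\rho)/\rho_0$ and $b(\rho)v(\rho)/(\rho v(\rho_0))$. Since $v(\rho)/\rho=V^*(1,1/\rho)$ is nonincreasing, the first derivative is at least the second for $\rho>\rho_0$, and at most the second for $\rho<\rho_0$. This proves the claim.

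The function $L\mapsto L_2\,\chi(L_1/L_2)$ is convex. By homogeneity and Jensen's inequality, every convex combination $(y,L)$ of pairs $(\beta(L')L',L')$ satisfies

$$\langle z,y\rangle\ge V^*(L)/v(\rho_0)=V^*(L)\,h(z).$$

As $\rho_0$ was arbitrary, this holds for all $z\in P$. The set $\{V\ge1\}$ is closed, convex, and upward closed, so the separation theorem gives $V(y)\ge V^*(L)$. Lemma 3.3 applies. ∎

*Proof of Corollary 5.2.* By Theorem 5.1 and Lemma A.1, a learnable separable welfare function is a transform of a power mean with $p\le1$.

For $p=0$, the allocation $w$ is optimal for every $L$, so playing it gives zero regret. For $p\ne0$, rescaling the coordinates of the gains removes the weights, so take $V(y)=(\sum_iy_i^p)^{1/p}$. The case $p=1$ is prediction with expert advice, which is learnable.

In the remaining cases, put $r=p/(1-p)$. The unique optimum for $L\in P$ is proportional to $L^r$, and $V^*(L)=(\sum_iL_i^r)^{1/r}$.

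If $p<0$, then $r<0$. Take $L=\mathbf 1$ and any nonconstant $L'\in P$. Chebyshev's sum inequality gives $\langle\beta'-\beta,L'\rangle<0$, which violates condition 2. The same argument with $r=-1$ excludes egalitarian welfare.

If $0<p<1$, the optimal load $y$ for $L$ satisfies $L_i=y_i^{1-p}V(y)^p$. Let $\mathbb E$ average over a finite mixture of optimal pairs. Hölder's inequality and the concavity of $V$ give

$$\mathbb EL_i\le(\mathbb Ey_i)^{1-p}\,V(\mathbb Ey)^p .$$

Applying $V^*$ and using $(1-p)r=p$ yields $V^*(\mathbb EL)\le V(\mathbb Ey)$. Lemma 3.3 completes the proof. ∎
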